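\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\reaper}{\textsc{reaper}}

\title{Robust PCA via Regularized \reaper:\\ An Eigenvector Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized \reaper\ is a convex model for robust principal component analysis which needs only an upper bound on the dimension of the unknown subspace. The main theorem of Beinert and Steidl on this model bounds the reconstruction error in the nuclear norm. Their proof splits the error matrix into four blocks and estimates these by trace identities and singular value decompositions.

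We give a shorter, self-contained proof which tests the data against the eigenvectors of the error matrix. It rests on the fact that the eigenvectors for positive eigenvalues make an angle of less than $\pi/4$ with the unknown subspace. The theorem follows under the same hypotheses, with the constant $4$ in place of $8$. A few additional lines also give the guarantee of Lerman, McCoy, Tropp and Zhang for the original \reaper\ model.

\medskip\noindent
\textbf{Keywords.} Robust PCA, regularized \reaper, permeance statistic, error bound

\smallskip\noindent
\textbf{AMS subject classification.} 15A42, 62H25, 90C25
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) fits a subspace to data by least squares, and a single distant point can therefore spoil the result. Many robust alternatives are surveyed in \cite{LM18}. One of them sums the distances to the subspace without squaring them. Lerman, McCoy, Tropp and Zhang \cite{LMTZ15} relaxed this non-convex problem to a convex one, named \reaper, and proved that it approximately recovers a subspace of known dimension. Beinert and Steidl \cite{BS20} added a nuclear norm penalty, so that an upper bound on the dimension suffices. Besides an algorithm and a side result on the offset, their paper contains a recovery guarantee for this model, r\reaper. That guarantee, \cite[Theorem~6.2]{BS20}, is our subject.

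The only earlier proof we know is the one in \cite{BS20}, which adapts the analysis of \cite{LMTZ15}. It cuts the error matrix into four blocks along the target subspace $L$ and its complement. One diagonal block is eliminated by a trace identity. Two further blocks, one of them non-symmetric, are separated in the data term and bounded by a lemma which uses their singular value decompositions, a concavity argument and a passage through the Frobenius norm.

In this paper, the blocks and that lemma are dispensed with. We diagonalize the error matrix once and use two observations: (i) the error and the change in the penalty depend only on the sums of its positive and of its negative eigenvalues; (ii) the eigenvectors for positive eigenvalues lie within $\pi/4$ of $L$, so the hypothesis on the data applies directly to their projections onto $L$. From \cite{BS20,LMTZ15} we keep the outer steps: comparing the minimizer with the true projector, replacing the data by their projections, and rounding by the triangle inequality.

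The angle bound in (ii) is classical in perturbation theory. It is part of the $\tan 2\Theta$ theorem of Davis and Kahan \cite{DK70}, see \cite{KMM04} for the case without a spectral gap. For a difference of two projectors, it belongs to the theory of two subspaces \cite{Dav58,Hal69}. The case needed here takes one line, which we include. Working with the spectrum of the error in place of its blocks has also simplified proofs in low-rank matrix recovery \cite{OMFH11}. Our contribution is the use of these ideas for \reaper.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model} recalls the model. The error bound is proved in Section~\ref{sec:performance}. Section~\ref{sec:outliers}, which is not needed for that proof, extends it to the setting of \cite{LMTZ15}. We conclude in Section~\ref{sec:conclusion}.

\section{Notation and preliminaries}\label{sec:notation}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|X\|_{2,1}$ for the sum of the Euclidean norms of the columns of $X$. The symmetric $n\times n$ matrices form the space $\mathcal S(n)$, with the semi-definite order $\preceq$. The nuclear norm $\|A\|_{\tr}$ of $A\in\mathcal S(n)$ is the sum of the absolute values of its eigenvalues, which are always counted with multiplicity. The orthogonal projector onto a subspace $L$ is $\Pi_L$.

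For orthonormal $v_1,\dots,v_m\in\R^n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \sum_{j=1}^m|\langle v_j,y\rangle|\le\sqrt m\,\|y\|_2,\qquad y\in\R^n.
\end{equation}
Evaluating the trace in an orthonormal eigenbasis of $A\in\mathcal S(n)$ gives
\begin{equation}\label{eq:trace}
 |\tr(BA)|\le\|B\|_2\,\|A\|_{\tr},\qquad B\in\R^{n\times n}.
\end{equation}

\section{Regularized \reaper}\label{sec:model}

Fix data $X=(x_1|\dots|x_N)\in\R^{n\times N}$, an integer $1\le d\le n$ and a parameter $\alpha>0$. The r\reaper\ problem is
\begin{equation}\label{eq:model}
 \min_{P\in\mathcal S(n)}\ \|(I-P)X\|_{2,1}+\alpha\|P\|_{\tr}
 \quad\text{subject to}\quad 0\preceq P\preceq I,\quad \tr P\le d .
\end{equation}
On the feasible set, the penalty equals $\alpha\tr P$. A minimizer $\hat P$ is rounded to its \emph{projection} $\hat\Pi$ onto the set $\mathcal O_d$ of orthogonal projectors of rank at most $d$, that is, to a nearest point of $\mathcal O_d$ in the nuclear norm.

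Our proof uses only this defining property of $\hat\Pi$. In \cite[Proposition~5.7]{BS20}, the projection is identified with eigenvalue thresholding by means of the Lidskii--Mirsky--Wielandt theorem. For completeness, we verify this directly, using the weight argument familiar from Ky Fan's maximum principle \cite{Fan49}.

\begin{proposition}[Rounding]
Let $P\in\mathcal S(n)$ have eigenvalues $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ with orthonormal eigenvectors $u_j$, and let $s$ be the number of indices $j\le d$ with $\mu_j\ge\frac12$. Then $\hat\Pi=\sum_{j\le s}u_ju_j^{\mathrm T}$ is a projection of $P$ onto $\mathcal O_d$.
\end{proposition}

\begin{proof}
For $\Pi\in\mathcal O_d$, the matrix $2\Pi-I$ is orthogonal, so \eqref{eq:trace} yields
\[
 \|\Pi-P\|_{\tr}\ge\tr\bigl((2\Pi-I)(\Pi-P)\bigr)
 =\tr P+\sum_{j=1}^n(1-2\mu_j)\,\|\Pi u_j\|_2^2 .
\]
The weights $\|\Pi u_j\|_2^2$ lie in $[0,1]$ and sum to at most $d$. Among all such weights, the right-hand side is smallest when the first $s$ are one and the others zero. Its value is then $\sum_{j\le s}(1-\mu_j)+\sum_{j>s}\mu_j=\|\hat\Pi-P\|_{\tr}$.
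\end{proof}

\section{Performance analysis}\label{sec:performance}

Let $L\subseteq\R^n$ be a subspace of dimension $1\le d_L\le d$. Following \cite{BS20,LMTZ15}, we define the \emph{residual} $\mathcal R_L$, the \emph{permeance statistic} $\mathcal P_L$ and the constant $\gamma_L$ by
\[
 \mathcal R_L:=\|(I-\Pi_L)X\|_{2,1},\qquad
 \mathcal P_L:=\min_{\substack{u\in L\\ \|u\|_2=1}}\sum_{k=1}^N|\langle u,x_k\rangle|,\qquad
 \gamma_L:=\frac{\mathcal P_L}{2\sqrt{2d_L}} .
\]
The next lemma supplies the directions on which we test the permeance.

\begin{lemma}\label{lem:angle}
If $0\preceq P\preceq I$, then $\Pi_L-P$ has at most $d_L$ positive eigenvalues, and every unit eigenvector $v$ for an eigenvalue $\lambda>0$ satisfies $\|\Pi_Lv\|_2^2>\frac12$.
\end{lemma}

\begin{proof}
The quadratic form of $\Pi_L-P$ is non-positive on $L^\perp$, which has codimension $d_L$. This gives the first claim. For the second, put $c:=\|\Pi_Lv\|_2^2=\langle v,\Pi_Lv\rangle$. Since $P^2\preceq P$ and $Pv=\Pi_Lv-\lambda v$, we have
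\[
 c-2\lambda c+\lambda^2=\|Pv\|_2^2\le\langle v,Pv\rangle=c-\lambda ,
\]
that is, $c\ge(1+\lambda)/2$.
\end{proof}

We now prove \cite[Theorem~6.2]{BS20}, with the constant $8$ lowered to $4$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2\gamma_L$, let $\hat P$ be any minimizer of \eqref{eq:model}, and let $\hat\Pi$ be any projection of $\hat P$ onto $\mathcal O_d$. Then
\[
 \|\hat\Pi-\Pi_L\|_{\tr}\le2\,\|\hat P-\Pi_L\|_{\tr}
 \le\frac{4\,\mathcal R_L}{\gamma_L-|\gamma_L-\alpha|}.
\]
\end{theorem}

\begin{proof}
The first estimate is the triangle inequality, because $\hat\Pi$ is at least as close to $\hat P$ as $\Pi_L\in\mathcal O_d$ is.

Let $\lambda_1,\dots,\lambda_m$ be the positive eigenvalues of $\Delta:=\Pi_L-\hat P$, with orthonormal eigenvectors $v_1,\dots,v_m$. Denote their sum by $p$ and the sum of the negative eigenvalues by $-q$, so that $\|\Delta\|_{\tr}=p+q$ and $\tr\Delta=p-q$. Comparing the objective at $\hat P$ and at the feasible point $\Pi_L$, we get
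\begin{equation}\label{eq:upper}
 \|(I-\hat P)X\|_{2,1}\le\mathcal R_L+\alpha(p-q).
\end{equation}
By Lemma~\ref{lem:angle}, the vectors $\Pi_Lv_j\in L$ are longer than $1/\sqrt2$, and $m\le d_L$. Hence the definition of $\mathcal P_L$ and \eqref{eq:cs} give
\begin{equation}\label{eq:test}
 \frac{\mathcal P_L}{\sqrt2}\,p
 \le\sum_{j=1}^m\lambda_j\sum_{k=1}^N|\langle\Pi_Lv_j,x_k\rangle|
 =\sum_{k=1}^N\sum_{j=1}^m|\langle v_j,\Delta\Pi_Lx_k\rangle|
 \le\sqrt{d_L}\,\|\Delta\Pi_LX\|_{2,1}.
\end{equation}
As $\Delta\Pi_L=(I-\hat P)-(I-\hat P)(I-\Pi_L)$ and $\|I-\hat P\|_2\le1$, it follows that
\begin{equation}\label{eq:lower}
 2\gamma_L\,p\le\|(I-\hat P)X\|_{2,1}+\mathcal R_L .
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} yield
\begin{equation}\label{eq:final}
 (2\gamma_L-\alpha)\,p+\alpha\,q\le2\,\mathcal R_L .
\end{equation}
The smaller of the two coefficients is $\gamma_L-|\gamma_L-\alpha|$, which proves the second estimate.
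\end{proof}

\begin{remark}
In \cite{BS20}, the projected data are assumed to form a frame of $L$. This is equivalent to $\gamma_L>0$. The statement there also admits $\alpha=2\gamma_L$, where the denominator vanishes, so that nothing is asserted if $\mathcal R_L>0$. If $\mathcal R_L=0$, recovery is exact at this endpoint too. Indeed, $p>0$ would make the first inequality in \eqref{eq:test} strict, and \eqref{eq:final} would become $\alpha q<0$. Thus $p=0$, then $q=0$, and $\hat\Pi=\hat P=\Pi_L$.

The gain of a factor two over \cite{BS20} is incidental. It comes from using $\|I-\hat P\|_2\le1$ in \eqref{eq:lower}.
\end{remark}

\section{Incorporating outliers}\label{sec:outliers}

In Theorem~\ref{thm:main}, every data point contributes to the residual. The setting of \cite{LMTZ15} instead divides the data as $X=(X_{\mathrm{in}}|X_{\mathrm{out}})$, where the outliers, the columns of $X_{\mathrm{out}}$, are arbitrary points outside $L$. In this section, $\mathcal R_L$, $\mathcal P_L$ and $\gamma_L$ are computed from $X_{\mathrm{in}}$ alone. The outliers enter through the \emph{alignment statistic}
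$\mathcal A_L:=\|X_{\mathrm{out}}\|_2\,\|Y\|_2$
of \cite{LMTZ15}, where $Y$ is obtained by normalizing the columns of $(I-\Pi_L)X_{\mathrm{out}}$.

\begin{corollary}
We have $\|\hat\Pi-\Pi_L\|_{\tr}\le4\mathcal R_L/(\kappa-\mathcal A_L)$ in each of the following cases, provided that $\kappa>\mathcal A_L$.
\begin{itemize}
\item[(i)] $\hat P$ minimizes \eqref{eq:model}, $\hat\Pi$ is a projection of $\hat P$ onto $\mathcal O_d$, and $\kappa=\gamma_L-|\gamma_L-\alpha|$.
\item[(ii)] $\hat P$ minimizes $\|(I-P)X\|_{2,1}$ subject to $0\preceq P\preceq I$ and $\tr P=d_L$, $\hat\Pi$ is a nearest orthogonal projector of rank $d_L$ in the nuclear norm, and $\kappa=\gamma_L$.
\end{itemize}
\end{corollary}

\begin{proof}
Define $\Delta$, $p$, $q$ as before. In case (ii), set $\alpha:=0$ and note that $p=q$. For an outlier $x$ and the corresponding column $y$ of $Y$,
\[
 \|(I-\hat P)x\|_2\ge\langle y,(I-\hat P)x\rangle=\|(I-\Pi_L)x\|_2+\langle y,\Delta x\rangle .
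\]
By \eqref{eq:trace}, the last terms sum to $\tr(X_{\mathrm{out}}Y^{\mathrm T}\Delta)\ge-\mathcal A_L(p+q)$. Comparison of $\hat P$ with $\Pi_L$ therefore gives
\[
 \|(I-\hat P)X_{\mathrm{in}}\|_{2,1}\le\mathcal R_L+\alpha(p-q)+\mathcal A_L(p+q).
\]
Inequality \eqref{eq:lower} used only $0\preceq\hat P\preceq I$, so it holds for $X_{\mathrm{in}}$. Combining the two, we get $(\kappa-\mathcal A_L)(p+q)\le2\mathcal R_L$ in both cases. Rounding again costs a factor of at most two.
\end{proof}

Case (ii) is the original \reaper\ model. It implies \cite[Theorem~2.1]{LMTZ15}, which is the same bound with the smaller denominator $\mathcal P_L/(4\sqrt{d_L})-\mathcal A_L-\mathcal R_L$, whenever that number is positive.

\section{Conclusion}\label{sec:conclusion}

The error bound for r\reaper\ follows from a single spectral decomposition of $\Pi_L-\hat P$, and inequality \eqref{eq:final} explains its shape. Up to the residual, each unit of negative eigenvalue mass costs $\alpha$ in the penalty. Each unit of positive mass saves $\alpha$ in the penalty but costs at least $2\gamma_L$ in the data term. The denominator in the bound is the smaller of these two net costs. We have not tried to optimize the constant in $\gamma_L$.

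\end{document}
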